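# A SHARP THRESHOLD BETWEEN EXPONENTIAL AND POLYNOMIAL COMPLEXITY FOR THE YABE-SAKAIWA CONJUGATE GRADIENT METHOD WITH ACCURATE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Sakaiwa (2005) modified the Dai-Yuan conjugate gradient formula by a function value term, taken from the modified secant condition and weighted by a parameter $t_k$. They expected faster convergence and left the choice of $t_k$ open. We determine the worst-case number of iterations needed to reduce the gradient norm to $\varepsilon$. The objective may be nonconvex. It is bounded below, its derivatives of orders two to four are bounded, and its fourth derivative is Hölder continuous with exponent $\nu$. The line search approaches the first stationary point with summable errors, and a restart occurs only if a maximal step length is reached. If $t_k\ge1$, then $O(\varepsilon^{-6-16/\nu})$ iterations suffice in every dimension, and no rule for $t_k$ lowers this exponent. For every constant parameter less than 1, which includes the Dai-Yuan method, the worst case is $\exp(\varepsilon^{-2+o(1)})$. Both lower bounds hold with exact line searches, on functions of three variables with unbounded level sets.

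**Keywords:** Nonlinear programming, conjugate gradient method, modified secant condition, worst-case complexity

## 1. Introduction

We consider the problem
$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$
where $f$ is smooth but not necessarily convex. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$
With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the formulas of Fletcher and Reeves (FR) [6] and of Dai and Yuan (DY) [4] are
$$\beta^{FR}_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$
They coincide when the line searches are exact. If $f$ is bounded below and $g$ is Lipschitz continuous, the DY method satisfies $\liminf\|g_k\|=0$ under the Wolfe conditions
$$f_k-f_{k+1}\ge-\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k\qquad(0<\delta<\sigma<1). \tag{1.3}$$

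Zhang, Deng and Chen [15] and Zhang and Xu [16] showed that $s_k^Ty_k+\theta_k$, where
$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k, \tag{1.4}$$
estimates $s_k^T\nabla^2f(x_{k+1})s_k$ more accurately than $s_k^Ty_k$. Yabe and Takano [14] used this modified secant condition in a conjugate gradient method, and Yabe and Sakaiwa [13] proposed
$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k+(t_k/\alpha_k)\max\{\theta_k,0\}},\qquad t_k\ge0. \tag{1.5}$$
They extended the theorem of Dai and Yuan to (1.5). They also expected (1.5) to be faster than the DY method, which is the case $t_k=0$, and they asked for a theoretical choice of $t_k$.

The convergence proof cannot answer these questions. It treats all $t_k$ alike, and it gives only $\exp(O(\varepsilon^{-2}))$ as a bound on
$$N(\varepsilon)=\min\{k\mid\|g_k\|\le\varepsilon\}.$$
The obstacle is the jamming described by Powell [11] (see also [7]): once $d_k$ is almost orthogonal to $g_k$, the FR method can take a long sequence of tiny steps. Chan-Renous-Legoubin and Royer [2] obtained polynomial bounds, including the bound $O(\varepsilon^{-2})$ of steepest descent, by restarting whenever a direction is poor. Karimi and Vavasis [8] treated convex functions by switching to accelerated gradient steps. Das Gupta, Freund, Sun and Taylor [5] studied worst-case rates with exact line searches on strongly convex functions. To our knowledge, no worst-case advantage of (1.5) over the DY method has been proved.

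In this paper, we settle both questions in the worst-case sense for accurate line searches. For the functions of Assumption 2.1, whose fourth derivative is $\nu$-Hölder continuous, and the line search of Algorithm 2.1, we prove the following.

1. If $t_k\ge1$ for all $k$, then $N(\varepsilon)=O(\varepsilon^{-6-16/\nu})$, independently of $n$ (Theorem 3.3).
2. If $t_k=t<1$, then the worst case of $N(\varepsilon)$ is $\exp(\varepsilon^{-2+o(1)})$, already for $n=3$ (Theorems 3.2 and 5.1).
3. No rule for choosing $t_k$ gives an exponent smaller than $6+16/\nu$ (Theorem 5.2).

Thus the term $\theta_k$ yields an exponential improvement, and the smallest constant weight that does so is $t=1$, the weight that $\theta_k$ has in the modified secant condition. The reason is that jamming is governed by a quantity which is conserved on quadratics, and $\theta_k$ measures its drift on general functions.

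Section 2 states the method and derives this relation. Section 3 proves the upper bounds. Section 4 constructs functions with prescribed iterates, and Section 5 uses them to prove the lower bounds.

## 2. The Method and a Conservation Law

We measure derivatives in the operator norm for multilinear forms and make the following assumption, where $0<\nu\le1$ and $E,L>0$.

**Assumption 2.1** (1) *$f$ is four times continuously differentiable on $\mathbf R^n$, and $f(x_0)-\inf f\le E$.*
(2) *For all $x,x'\in\mathbf R^n$,*
$$\|\nabla^jf(x)\|\le L\quad(j=2,3,4),\qquad\|\nabla^4f(x)-\nabla^4f(x')\|\le L\|x-x'\|^\nu.$$

In particular, $\|g(x)\|\le G\equiv\sqrt{2LE}$ whenever $f(x)\le f_0$.

**Algorithm 2.1**

Step0. Choose $x_0$, a maximal step length $D>0$, and tolerances $\sigma_k\in[0,1/2]$ with $\Sigma\equiv\sum_k\sigma_k<\infty$. Set $d_0=-g_0$ and $k:=0$.

Step1. If $g_k=0$, stop. Otherwise find $\alpha_k\in(0,D/\|d_k\|]$ such that
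$$g(x_k+\alpha d_k)^Td_k<0\qquad(0\le\alpha<\alpha_k), \tag{2.1}$$
and such that either $\alpha_k=D/\|d_k\|$ or
$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma_kg_k^Td_k. \tag{2.2}$$

Step2. Set $x_{k+1}=x_k+\alpha_kd_k$. If (2.2) holds, choose $t_k\ge0$ and compute $\beta_{k+1}$ by (1.5). Otherwise set $\beta_{k+1}=0$.

Step3. Compute $d_{k+1}$ by (1.2), increase $k$ by one, and return to Step1.

Along a descent direction, Step1 is always possible: take the first stationary point, as in Curry [3], or the maximal step if that comes first. We call a line search *exact* if $g_{k+1}^Td_k=0$.

We use the normalized quantities
$$p_k=\frac{d_k}{|g_k^Td_k|},\quad q_k=\|p_k\|,\quad h_k=-g_k^Ts_k,\quad \ell_k=\|s_k\|,\quad e_k=g_{k+1}^Tp_k,\quad\vartheta_k=\frac{\theta_k}{h_k}.$$
For a descent direction they satisfy
$$g_k^Tp_k=-1,\qquad s_k=h_kp_k,\qquad \ell_k=h_kq_k,\qquad q_k\ge1/\|g_k\|. \tag{2.3}$$
Put $\omega_k=1/(1+t_k\max\{\vartheta_k,0\})$ if (2.2) holds, and $\omega_k=0$ otherwise. In both cases $-\sigma_k\le\omega_ke_k\le0$.

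**Lemma 2.2** *Until Algorithm 2.1 stops, it generates descent directions, and*
$$p_{k+1}=\omega_kp_k-(1+\omega_ke_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad q_{k+1}^2=\omega_k^2q_k^2+\frac{1-\omega_k^2e_k^2}{\|g_{k+1}\|^2}. \tag{2.4}$$
*In particular, $q_k^2\le\sum_{i=0}^k\|g_i\|^{-2}$.*

**Proof.** Suppose that $g_k^Td_k<0$. If (2.2) holds, the denominator in (1.5) is $|g_k^Td_k|(e_k+1/\omega_k)>0$. Hence in both cases of Step2,
$$d_{k+1}=-g_{k+1}+\frac{\omega_k\|g_{k+1}\|^2}{1+\omega_ke_k}p_k,\qquad g_{k+1}^Td_{k+1}=-\frac{\|g_{k+1}\|^2}{1+\omega_ke_k}<0.$$
This gives the first formula in (2.4), and squaring gives the second. The last assertion follows from $q_0=1/\|g_0\|$. □

Our analysis rests on
$$c_k=\frac{g_k^Tg_{k+1}}{h_k},\qquad A_k=s_k^Ty_{k+1}-s_{k+1}^Ty_k. \tag{2.5}$$
During jamming with exact line searches, $g_{k+1}$ is close to $g_k$, so $c_k$ is close to $1/\alpha_k$. Like $\theta_k$, the quantity $A_k$ vanishes for quadratic functions.

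**Lemma 2.3** *Suppose that $g_{k+1}\ne0$ and $\omega_k>0$. Put*
$$u_k=\frac{g_k^Tg_{k+1}}{\|g_{k+1}\|^2},\qquad v_k=\frac{g_{k+2}^Tg_{k+1}}{\|g_{k+1}\|^2},$$
$$\tilde u_k=(1+\omega_ke_k)u_k,\qquad\tilde v_k=v_k+e_{k+1}+\omega_ke_k(v_k-1).$$
*Then*
$$\frac{h_k}{\omega_kh_{k+1}}\,\tilde v_k=\tilde u_k-(1-\omega_k)+\frac{A_k}{h_{k+1}}. \tag{2.6}$$
*If $e_k=e_{k+1}=0$ and $c_k\ne0$, this becomes*
$$\frac{A_k}{h_{k+1}}=u_k\left(\frac{c_{k+1}}{\omega_kc_k}-1\right)+1-\omega_k. \tag{2.7}$$

**Proof.** Take the inner products of the first formula in (2.4) with $y_{k+1}$ and with $y_k$. Since $p_k^Ty_k=1+e_k$, we obtain
$$\frac{\omega_ks_k^Ty_{k+1}}{h_k}=\tilde v_k,\qquad\frac{s_{k+1}^Ty_k}{h_{k+1}}=\tilde u_k-(1-\omega_k).$$
These give (2.6). Formula (2.7) follows from $c_{k+1}/c_k=v_kh_k/(u_kh_{k+1})$. □

On a quadratic with exact line searches, (2.7) says that $c_k$ is constant. That special case belongs to the study of conjugate gradients with an arbitrary first direction (cf. Powell [10]), and we do not claim it as new. The next lemma connects it with the modified secant condition.

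**Lemma 2.4** *Suppose that Assumption 2.1 holds. Let $\ell=\max\{\ell_k,\ell_{k+1}\}$ and $\ell'=\|s_{k+1}-s_k\|$. Then $|A_k|\le L\ell^3$ and, for an absolute constant $C$,*
$$|A_k-\theta_k-\theta_{k+1}|\le CL\,(\ell\,\ell'^2+\ell^3\ell'+\ell^{4+\nu}). \tag{2.8}$$

**Proof.** Write $a=s_k$ and $b=s_{k+1}$. Let $H,T,Q$ be the second, third and fourth derivatives of $f$ at $x_{k+1}$. The first bound follows from the symmetry of $H$, since $\|y_k-Ha\|$ and $\|y_{k+1}-Hb\|$ are at most $L\ell^2/2$. Up to errors $O(L\ell^{4+\nu})$, Taylor expansion at $x_{k+1}$ gives
$$\theta_k=\tfrac12T(a,a,a)-\tfrac14Q(a,a,a,a),\qquad\theta_{k+1}=\tfrac12T(b,b,b)+\tfrac14Q(b,b,b,b),$$
$$A_k=\tfrac12T(a,b,a+b)+\tfrac16Q(a,b,b,b)-\tfrac16Q(b,a,a,a).$$
The cubic part of $A_k-\theta_k-\theta_{k+1}$ is $-\frac12T(a+b,b-a,b-a)$. The quartic part vanishes when $a=b$, so it is $O(L\ell^3\ell')$. □

Informally, when successive steps are short and nearly equal, the two lemmas say that
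$$\log(c_{k+1}/c_k)\approx2\vartheta_k-2t_k\max\{\vartheta_k,0\}.$$
The right-hand side is nonpositive for every $\vartheta_k$ exactly when $t_k\ge1$. The next section turns this observation into a proof.

## 3. Complexity of the Method

Assumption 2.1 is in force throughout this section, except in Corollary 3.6. Constants, including those in $O(\cdot)$, depend only on $L,E,D,\Sigma$ and $\nu$.

Put $\phi_k(\tau)=f(x_k+\tau p_k)$. Then $\phi_k'(0)=-1$, $\phi_k'<0$ on $[0,h_k)$, $\phi_k'(h_k)=e_k\le0$ and $|\phi_k'''|\le Lq_k^3$. The number $\theta_k/6$ is the error of the trapezoidal rule for $\int_0^{h_k}\phi_k'$. The same error appears in the analysis of accelerated methods by Marumo and Takeda [9].

**Lemma 3.1** *Every iteration satisfies*
$$|\vartheta_k|\le\tfrac12Lh_k^2q_k^3,\qquad f_k-f_{k+1}\ge\tfrac13\min\{h_k,(Lq_k^3)^{-1/2}\}. \tag{3.1}$$
*If (2.2) holds, then*
$$h_k\le2L\ell_k^2,\quad\text{or equivalently}\quad2Lh_kq_k^2\ge1. \tag{3.2}$$

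**Proof.** The trapezoidal rule on $[0,\tau]$ has error at most $Lq_k^3\tau^3/12$, which gives the first bound. If $\tau$ is the minimum in (3.1), it also gives
$$f_k-f_{k+1}\ge\phi_k(0)-\phi_k(\tau)\ge\tau/2-Lq_k^3\tau^3/12\ge\tau/3.$$
Finally, (2.2) implies $h_k/2\le s_k^Ty_k\le L\ell_k^2$. □

We first record the quantitative form of the argument in [4, 13].

**Theorem 3.2** *Under Assumption 2.1, Algorithm 2.1 with any $t_k\ge0$ satisfies $N(\varepsilon)\le\exp(C\varepsilon^{-2})$.*

**Proof.** Either (3.2) holds or $h_k=D/q_k$. Since $q_k\ge1/G$, (3.1) gives $f_k-f_{k+1}\ge c/q_k^2$ for a constant $c>0$. By Lemma 2.2, this is at least $c\varepsilon^2/(k+1)$ for $k<N(\varepsilon)$. Summation gives $c\varepsilon^2\log N(\varepsilon)\le E$. □

Our main result is the following.

**Theorem 3.3** *Suppose that Assumption 2.1 holds. Let $\{x_k\}$ be generated by Algorithm 2.1 with $t_k\ge1$ for all $k$. Then*
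$$N(\varepsilon)\le C\varepsilon^{-6-16/\nu}\qquad(0<\varepsilon\le1),$$
*where $C$ depends only on $L,E,D,\Sigma$ and $\nu$.*

The parameters $t_k$ may be adaptive and unbounded. The proof goes backward in time: a very small step size forces all earlier step sizes to be small, which is impossible at $k=0$.

Let $N=N(\varepsilon)$ and $P=N/\varepsilon^2$, so that $q_k^2\le P$ for $k<N$. For a number $K$ to be chosen later, put
$$\Lambda=\frac PK,\qquad\mu=\frac{\sqrt P}K,\qquad\xi=\Lambda\mu,\qquad\rho=\Lambda^2\mu^\nu.$$
In the next two lemmas we assume that $t_k\ge1$ for all $k$ and that
$$4L\le K\le P,\qquad\rho\le\rho_0, \tag{3.3}$$
where $\rho_0\le1$ is a sufficiently small constant. Then $\mu\le\xi\le\Lambda\xi\le\rho$.

Put $r_k=\|g_k\|^2/h_k$, and call an index $k<N$ *short* if $r_k\ge K$. For a short index,
$$\ell_k\le\|g_k\|^2\mu\le G^2\mu,\qquad\frac{\ell_k^2}{h_k}\le G^2\Lambda,\qquad\frac{\ell_k^3}{h_k}=h_k^2q_k^3\le G^4\xi. \tag{3.4}$$
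Hence $\ell_k<D$, so (2.2) and (3.2) hold. Moreover, (3.1) gives
$$h_k\le3(f_k-f_{k+1}). \tag{3.5}$$

**Lemma 3.4** *If $k+1$ is short, then $\omega_k>0$, $h_k\le6h_{k+1}$ and $\ell_k\le6\ell_{k+1}$.*

**Proof.** Let $H=\nabla^2f(x_{k+1})$ and $B=p_k^THp_k=\phi_k''(h_k)$. By Taylor's theorem and (3.4),
$$h_{k+1}p_{k+1}^THp_{k+1}\ge1+e_{k+1}-O(\xi)\ge\tfrac12-O(\xi).$$
By (2.4),
$$\omega_kp_k=p_{k+1}+w,\qquad\|w\|\le1/\|g_{k+1}\|\le q_{k+1}. \tag{3.6}$$
Replacing $p_{k+1}$ by $\omega_kp_k$ changes $h_{k+1}p_{k+1}^THp_{k+1}$ by at most $3L\ell_{k+1}/\|g_{k+1}\|=O(\mu)$. Therefore
$$\omega_k^2h_{k+1}B\ge1/3. \tag{3.7}$$
In particular, $\omega_k>0$ and $B>0$. Put $U=B/(Lq_k^3)$. Since $e_k\le0$,
$$-\phi_k'(h_k-\tau)\ge B\tau/2\qquad(0\le\tau\le U). \tag{3.8}$$

Suppose that $h_k>U$. Then (2.1) and (3.8) give $f_k-f_{k+1}\ge BU^2/4$. On the other hand, $\vartheta_k\ge6(f_k-f_{k+1})/h_k-6$, and so
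$$1/\omega_k\ge1+\max\{\vartheta_k,0\}\ge(f_k-f_{k+1})/h_k.$$
Using $h_k\le D/q_k$, we get $B^3/(4L^2q_k^6)\le D/(\omega_kq_k)$. Together with (3.7), this yields
$$1\le108L^2D(\omega_kq_k)^5h_{k+1}^3\le108L^2DG^6\Lambda^2\mu=O(\rho),$$
which is impossible for small $\rho_0$.

Thus $h_k\le U$. Taking $\tau=h_k$ in (3.8) gives $h_k\le2/B\le6\omega_k^2h_{k+1}$. The assertions follow because $\omega_kq_k\le q_{k+1}$. □

**Lemma 3.5** *If $k+1$ is short, then $\vartheta_i=O(\xi)$ and $r_i/2\le c_i\le2r_i$ for $i=k,k+1$. Moreover, with $\kappa_k=1-\omega_k$,*
$$\log\frac{c_{k+1}}{c_k}\le\vartheta_k+\vartheta_{k+1}-2\kappa_k+O(Z_k), \tag{3.9}$$
*where*
$$Z_k=\xi(\kappa_k+|\vartheta_k|+|\vartheta_{k+1}|)+\sigma_k+\sigma_{k+1}+\rho h_{k+1}.$$

**Proof.** Write $h=h_{k+1}$, $\ell=\ell_{k+1}$, $\zeta=\ell/\|g_{k+1}\|$, $\sigma=\sigma_k+\sigma_{k+1}$ and $a=A_k/h$. By (3.4),
$$\zeta=O(\mu),\qquad\zeta^2\le\ell\mu,\qquad\ell^3/h=O(\xi),\qquad\ell^4/h=O(\Lambda^2h). \tag{3.10}$$
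Lemmas 2.4, 3.1 and 3.4 show that $a$, $\vartheta_k$ and $\vartheta_{k+1}$ are $O(\xi)$.

Both $\|y_k\|$ and $\|y_{k+1}\|$ are $O(\zeta\|g_{k+1}\|)$. Hence $u_k$, $v_k$, $c_k/r_k$ and $c_{k+1}/r_{k+1}$ are all $1+O(\zeta)$. It follows that $\tilde u_k$ and $\tilde v_k$ are $1+O(\zeta+\sigma)$ and are at least $1/3$.

Put $\eta=\kappa_k+\sigma+|a|=O(1)$. By (2.6), both $h_k/(\omega_kh)$ and $h_k/h$ equal $1+O(\zeta+\eta)$. By (3.6) and (3.2),
$$s_k=\frac{h_k}{\omega_kh}(s_{k+1}+hw),\qquad\|hw\|\le2L\ell\zeta.$$
Thus $\|s_{k+1}-s_k\|=O(\ell(\zeta+\eta))$. Now (2.8) and (3.10) give
$$\frac{|A_k-\theta_k-\theta_{k+1}|}{h}=O\left(\frac{\ell^3\eta+\ell^3\zeta^2+\ell^4\zeta+\ell^{4+\nu}}h\right)=O\left(\xi\eta+\frac{\ell^4\mu^\nu}{h}\right)=O(\xi\eta+\rho h).$$
Also $\theta_k/h=\vartheta_kh_k/h=\vartheta_k+O(\xi|\vartheta_k|+\xi\eta)$. Therefore $a=\vartheta_k+\vartheta_{k+1}+O(Z_k+\xi|a|)$. Since $\xi$ is small, we can absorb the last term and obtain
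$$a=\vartheta_k+\vartheta_{k+1}+O(Z_k),\qquad\xi|a|=O(Z_k). \tag{3.11}$$

Finally, (2.6) can be written as
$$\frac{c_{k+1}}{c_k}=\omega_k\cdot\frac{v_k\tilde u_k}{\tilde v_ku_k}\cdot\left(1+\frac{a-\kappa_k}{\tilde u_k}\right).$$
All three factors are positive, and the middle one is $1+O(\sigma)$. Applying $\log x\le x-1$ to each of them, we have
$$\log\frac{c_{k+1}}{c_k}\le-\kappa_k+O(\sigma)+(a-\kappa_k)(1+O(\zeta+\sigma)).$$
With (3.11), this proves (3.9). □

**Proof of Theorem 3.3.** We first show that (3.3) implies
$$r_j<C_1K\qquad(0\le j<N) \tag{3.12}$$
for a constant $C_1$.

Suppose that $i+1,\dots,j$ are short, where $0\le i<j<N$. For $i\le k<j$, (3.2) gives $\|g_{k+1}\|^{-2}\le1/(Kh_{k+1})\le2Lq_{k+1}^2/K$. Hence $(1-2L/K)q_{k+1}^2\le\omega_k^2q_k^2$ by (2.4), and
$$\kappa_k\le\log\frac1{\omega_k}\le\log\frac{q_k}{q_{k+1}}+\frac{2L}K.$$
Since $q_i^2\le P$, $q_j^2\ge K/(2LG^2)$ and $N\le P$, we obtain
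$$\sum_{k=i}^{j-1}\kappa_k=O(\Lambda). \tag{3.13}$$

Now sum (3.9). Shifting the index in $\vartheta_{k+1}$ produces boundary terms $O(\xi)$, and $\sum h_{k+1}\le3E$ by (3.5). Thus, for a constant $C'$,
$$\log\frac{c_j}{c_i}\le O(1)+\sum_{k=i}^{j-1}\bigl[2\vartheta_k-2\kappa_k+C'\xi(\kappa_k+|\vartheta_k|)\bigr].$$
We distinguish two cases.

(i) If $\vartheta_k\le0$, then $\kappa_k=0$, and the bracket is nonpositive because $\xi$ is small.

(ii) If $\vartheta_k>0$, then $t_k\ge1$ gives $\kappa_k\ge\vartheta_k/(1+\vartheta_k)$. Hence $\vartheta_k\le(1+O(\xi))\kappa_k$, and the bracket is at most $O(\xi\kappa_k)$.

By (3.13) and $\Lambda\xi\le1$, it follows that $\log(c_j/c_i)\le C_0$ for a constant $C_0\ge0$. Therefore $r_i\ge r_j/C_1$, where $C_1=4e^{C_0}$.

If $r_j\ge C_1K$ for some $j<N$, backward induction now shows that all indices $j,j-1,\dots,0$ are short. But then (3.2) and $q_0=1/\|g_0\|$ give $r_0\le2L<K$, a contradiction. This proves (3.12).

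Now choose $K=cN\varepsilon^2$ with $c=\min\{1,1/(4EC_1)\}$. Then
$$\rho=c^{-2-\nu}\varepsilon^{-8-3\nu}N^{-\nu/2}.$$
Suppose that $N>C\varepsilon^{-6-16/\nu}$ with $C$ sufficiently large. Then (3.3) holds, and for every $k<N$,
$$h_k\ge\frac{\varepsilon^2}{C_1K}\ge\frac{4E}N,\qquad(Lq_k^3)^{-1/2}\ge\frac{\varepsilon^{3/2}}{L^{1/2}N^{3/4}}\ge\frac{4E}N.$$
By (3.1), $f_0-f_N\ge4E/3$. This contradicts Assumption 2.1 and proves the theorem. □

For a bounded level set, neither global derivative bounds nor a maximal step length are needed.

**Corollary 3.6** *Let $f$ be five times continuously differentiable, and let $\{x\mid f(x)\le f_0\}$ be bounded. Apply (1.2) and (1.5) without restarts, with $t_k\ge1$ and with steps satisfying (2.1) and (2.2) for summable $\sigma_k\in[0,1/2]$. Then $N(\varepsilon)=O(\varepsilon^{-22})$.*

**Proof.** All search segments lie in the level set. Multiply $f$ by a smooth compactly supported function equal to 1 near this set, and take $D$ larger than the diameter of the set. The given iterates form a run of Algorithm 2.1 for the new function, which satisfies Assumption 2.1 with $\nu=1$. □

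## 4. Functions with Prescribed Iterates

As in the examples of Powell [12] and of Cartis, Gould and Toint [1], we first prescribe the iterates and then interpolate a function. Here the steps shrink rapidly while the derivatives must stay bounded. We show that a relation between $\theta_k$ and $A_k$, similar to (2.8), makes this possible.

From now on, constants may depend on the example, and estimates concern large $k$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants, and $\Delta a_k=a_{k+1}-a_k$. For positive weights with $M_{k+1}\asymp M_k$, we write $a_k\in S(M_k)$ if
$$\Delta^ja_k=O(M_kk^{-j/2})\qquad\text{for every }j\ge0.$$
The following rules are obtained by induction on $j$ from the product rule for differences and the mean value formula.

- If $a_k\in S(M_k)$ and $a_k'\in S(M_k')$, then $a_ka_k'\in S(M_kM_k')$.
- A smooth function of sequences in $S(1)$ belongs to $S(1)$, provided that its arguments stay in a compact subset of its domain.
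- If $\Delta a_k\in S(k^{-1/2})$, then $e^{a_k}\in S(|e^{a_k}|)$. Here $a_k$ may be complex.

We write points of $\mathbf R^3=\mathbf C\times\mathbf R$ as $x=(w,z)$ and call $w$ the horizontal part. For arbitrary data $(x_k,f_k,g_k)$, the quantities $\theta_k$ and $A_k$ are defined by (1.4) and (2.5).

**Lemma 4.1** *Let $x_k=(w_k,z_k)$, $g_k\in\mathbf R^3$ and a bounded real sequence $f_k$ be given for $k\ge0$. Suppose that $\Delta z_k=\ell_k/\sqrt2>0$, $\ell_k\to0$, $\sum\ell_k=\infty$, and*
$$s_k\in S(\ell_k),\qquad g_k\in S(M_k),\quad\text{where }M_k=\min\{1,\ell_k\sqrt k\}^5, \tag{4.1}$$
$$\theta_k=\tfrac14(A_{k-1}+A_k)+O(\ell_k^{4+\nu}). \tag{4.2}$$
*Then there is a bounded $f\in C^\infty(\mathbf R^3)$ satisfying Assumption 2.1 such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

**Proof.** (i) *A curve through the data.* Choose a smooth $\psi$ supported in $(-1,1)$ with $\sum_i\psi(\tau-i)=1$. For a sequence $a_k$, let $\pi_i$ be its interpolating polynomial of degree at most four at $i,\dots,i+4$, and put $a(\tau)=\sum_i\psi(\tau-i)\pi_i(\tau)$. Then $a(k)=a_k$. This operation is linear, commutes with shifts and reproduces polynomials of degree at most four. Hence
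$$|a^{(j)}(\tau)|\le C\max_{k\le i\le k+5-j}|\Delta^ja_i|\qquad(k\le\tau\le k+1,\ 0\le j\le5).$$
Applying it to $x_k$ and $g_k$, we get curves $X=(W,Z)$ and $\Gamma$ with
$$X^{(j)}=O(\ell_kk^{-(j-1)/2})\quad(1\le j\le5),\qquad\Gamma^{(j)}=O(M_kk^{-j/2})\quad(0\le j\le5). \tag{4.3}$$

Since $Z'=\ell_k/\sqrt2+O(\ell_kk^{-1/2})$, we may use $z$ as the parameter for large $\tau$. With $m_k=1/(\ell_k\sqrt k)$, the chain rule gives
$$d^jW/dz^j=O(m_k^{j-1}),\qquad d^j\Gamma/dz^j=O(M_km_k^j)$$
for the same ranges of $j$. Extend $W(z)$ and $\Gamma(z)$ smoothly to all real $z$, so that they take the finitely many remaining prescribed values and vanish for sufficiently negative $z$.

(ii) *The gradients.* Let $\Psi:\mathbf R^2\to\mathbf R^2$ be smooth, compactly supported and equal to the identity near 0. Let $\Gamma_h$ be the horizontal part of $\Gamma$. Define
$$F(w,z)=\Phi(z)+\Gamma_h(z)^T\Psi(w-W(z)),\qquad\Phi'(z)=\Gamma(z)^T(dW/dz,1).$$
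On the curve we have $\nabla F=\Gamma$, so $\nabla F(x_k)=g_k$. For $z_k\le z\le z_{k+1}$, the derivatives of $F$ of orders one to five are $O(M_k\max\{1,m_k\}^5)=O(1)$.

(iii) *The values.* The quantity (1.4) for $F$ is
$$\theta_k^F=3(g_k+g_{k+1})^Ts_k-6\int_k^{k+1}\Gamma^TX'\,d\tau,$$
where primes again refer to $\tau$. Put $B=\Gamma''^TX'-\Gamma'^TX''$. Expand $\theta_k^F$ at $k+\frac12$ and $A_k$ at $k+1$. Terms containing $\Gamma$ undifferentiated cancel. Terms with a total of two or four derivatives vanish by symmetry. By (4.3), terms with five or more derivatives are $O(M_k\ell_kk^{-2})=O(\ell_k^5)$. We obtain
$$\theta_k^F=\tfrac12B(k+\tfrac12)+O(\ell_k^5),\qquad A_k=B(k+1)+O(\ell_k^5),\qquad B''=O(\ell_k^5).$$
Hence $\theta_k^F=\frac14(A_{k-1}+A_k)+O(\ell_k^5)$. By (4.2), the numbers $Y_k=f_k-F(x_k)$ satisfy
$$\Delta Y_k=(\theta_k^F-\theta_k)/6=O(\ell_k^{4+\nu}).$$

On $[z_k,z_{k+1}]$, let $Y(z)$ pass from $Y_k$ to $Y_{k+1}$ by a rescaled copy of one smooth step function that is constant near both ends. Put $Y=Y_0$ for $z\le z_0$. On the $k$th interval, $Y^{(j)}=O(\ell_k^{4+\nu-j})$ for $1\le j\le5$. Thus $Y^{(4)}$ is $\nu$-Hölder continuous on each interval with a common constant. Since it vanishes at the endpoints, it is $\nu$-Hölder continuous on $\mathbf R$.

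The function $f=F+Y(z)$ interpolates the data, and it is $C^\infty$ because $z_k\to\infty$. It is bounded because $\Phi+Y$ takes the bounded values $f_k$ at $z_k$, has a bounded derivative, and is constant for sufficiently negative $z$. □

We next describe the iterates, which lie near a helix. Let $\gamma_k>0$, $c_k>0$ and $\vartheta_k\ge0$ be prescribed, and put $\omega_k=1/(1+t_k\vartheta_k)$. Define
$$q_0=\frac1{\gamma_0},\qquad q_{k+1}^2=\omega_k^2q_k^2+\frac1{\gamma_{k+1}^2},\qquad b_k=\frac1{\gamma_{k+1}q_{k+1}}\in(0,1). \tag{4.4}$$
The function $\chi(b)=2\arcsin\bigl(\sqrt2\sin(\frac12\arcsin b)\bigr)=\sqrt2\,b+O(b^3)$ satisfies $(1+\cos\chi(b))/2=\sqrt{1-b^2}$. Set $\varphi_0=0$, $\varphi_{k+1}=\varphi_k+\chi(b_k)$ and
$$p_k=\frac{q_k}{\sqrt2}(e^{i\varphi_k},1),\qquad g_0=-\gamma_0^2p_0,\qquad g_{k+1}=\gamma_{k+1}^2(\omega_kp_k-p_{k+1}). \tag{4.5}$$
Then $p_k^Tp_{k+1}=\omega_kq_k^2$. It follows that
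$$\|g_k\|=\gamma_k,\qquad g_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=0,$$
so (2.4) holds with $e_k=0$. Explicitly,
$$g_{k+1}=\gamma_{k+1}\bigl(e^{i\varphi_k}n_1(b_k),\,n_2(b_k)\bigr), \tag{4.6}$$
$$n_1(b)=\frac{\sqrt{1-b^2}-e^{i\chi(b)}}{\sqrt2\,b},\qquad n_2(b)=\frac{\sqrt{1-b^2}-1}{\sqrt2\,b}.$$
These functions are analytic near 0, with $n_1(0)=-i$ and $n_2(0)=0$. Consequently
$$g_k^Tg_{k+1}=\gamma_k\gamma_{k+1}J(b_{k-1},b_k),\qquad J(b,b')=1+O(b^2+b'^2), \tag{4.7}$$
where $J$ is analytic. The estimate holds because $J$ is the inner product of two unit vectors that coincide at $b=b'=0$.

Both of our examples will satisfy
$$\gamma_k\in S(\gamma_k),\qquad q_k\in S(q_k),\qquad1/c_k\in S(1/c_k),\qquad b_k\in S(k^{-1/2}). \tag{4.8}$$
For large $k$, put $h_k=g_k^Tg_{k+1}/c_k\asymp\gamma_k^2/c_k$, in agreement with (2.5). For the remaining $k$, choose any $h_k>0$ with $h_kq_k<D$. Finally, set
$$x_{k+1}=x_k+h_kp_k,\qquad f_{k+1}=f_k-h_k(3+\vartheta_k)/6. \tag{4.9}$$
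Then $\theta_k=h_k\vartheta_k$, $g_k\in S(\gamma_k)$ and $s_k\in S(\ell_k)$. Identity (2.7) holds for large $k$, since its proof is purely algebraic. If $\ell_k\to0$, we enlarge the initial range of indices so that $\ell_k<D$ for all $k$.

**Lemma 4.2** *Suppose that a $C^\infty$ function $f$ satisfying Assumption 2.1 interpolates these data, that $\ell_k<D$ for all $k$, and that $\ell_k^3/h_k\to0$. Then, after a smooth compactly supported function of $z$ is added to $f$, the data form a run of Algorithm 2.1 with exact line searches. Each step ends at the first local minimizer and satisfies (1.3) whenever $\delta\le1/2$.*

**Proof.** We have $\phi_k'(0)=-1$ and $\phi_k'(h_k)=0$. Hence $h_k\phi_k''=1+O(\ell_k^3/h_k)>0$ on $[0,h_k]$ for all $k\ge k_0$, say. This proves (2.1) for these steps.

Near each of $z_1,\dots,z_{k_0}$, add a multiple of $(z-z_k)^2$ with a narrow cutoff, so that $\phi_k''(h_k)>0$ for all $k\le k_0$. For these $k$, the function $\phi_k'$ is negative near both ends of $[0,h_k)$ and has a negative integral. We can therefore replace it by a smooth function that is negative on $[0,h_k)$, agrees with it near both ends, and has the same integral. This amounts to adding a function of $z$ supported in $(z_k,z_{k+1})$.

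None of these changes affects the data. By Lemma 2.2 and induction, the algorithm generates the directions (4.5). The Wolfe conditions follow from $e_k=0$ and $f_k-f_{k+1}\ge h_k/2$. □

## 5. Sharpness of the Threshold and of the Exponents

The runs in this section use exact line searches, never restart, and satisfy (1.3) for $\delta\le1/2$. They are therefore also runs of the original algorithm of [13]. If all $\sigma_k$ are zero, each is the only run of Algorithm 2.1 from its starting point.

**Theorem 5.1** *Let $0\le t<1$ and $a>1/2$. There are a function $f\in C^\infty(\mathbf R^3)$ satisfying Assumption 2.1 for every $\nu\in(0,1]$ and a point $x_0$ such that Algorithm 2.1, with $t_k=t$ and exact line searches, generates*
$$\|g_k\|\asymp(\log k)^{-a}.$$
*In particular, $N(\varepsilon)\ge\exp(c\varepsilon^{-1/a})$ for some $c>0$ and all small $\varepsilon$.*

**Proof.** It suffices to treat $\nu=1$.

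(i) *The data.* Choose a strictly increasing sequence $R_k$ with $R_0=1$ such that, for large $k$,
$$\frac1{R_k}=\frac1{(1-t)k}+\frac{2a}{k\log k}.$$
Set $\gamma_0=1$ and
$$c_k=\frac{R_k}2,\qquad\vartheta_k=\frac{R_{k+1}-R_k}{2(1-t)R_k},\qquad\gamma_{k+1}^2=\gamma_k^2\,\frac{R_{k+1}-1}{\omega_k^2R_k}.$$
Then (4.4) gives $q_k=\sqrt{R_k}/\gamma_k$ and $b_k=R_{k+1}^{-1/2}$. Put $\lambda_k=\log(\gamma_{k+1}/\gamma_k)$. The explicit formulas show that, for every $j\ge0$,
$$\Delta^j\vartheta_k=O(k^{-1-j}),\qquad\Delta^j\lambda_k=O(k^{-1-j}),\qquad\Delta^jb_k=O(k^{-1/2-j}). \tag{5.1}$$
Thus (4.8) holds. Moreover,
$$2\lambda_k=\frac1{1-t}\log\frac{R_{k+1}}{R_k}-\frac1{R_{k+1}}+O(k^{-2}).$$
Summation gives $\log\gamma_k=-a\log\log k+O(1)$. Therefore
$$\gamma_k\asymp(\log k)^{-a},\qquad h_k\asymp\gamma_k^2/k,\qquad\ell_k\asymp\gamma_k/\sqrt k.$$
Since $a>1/2$, the series $\sum h_k$ converges and $f_k$ is bounded. Also $\ell_k\to0$, $\sum\ell_k=\infty$ and $\ell_k^3/h_k\to0$.

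(ii) *Condition (4.2).* By (4.7) and (5.1), both $u_k$ and $h_{k+1}/h_k$ are $1+O(1/k)$. Hence (2.7) yields
$$A_k/h_{k+1}=2(1-t)\vartheta_k+2t\vartheta_k+O(k^{-2})=2\vartheta_k+O(k^{-2}).$$
It follows that $\theta_k-\frac14(A_{k-1}+A_k)=O(h_kk^{-2})=O(\ell_k^5)$.

(iii) *Condition (4.1).* The vectors $g_k$ are too large for (4.1), so we first subtract the quadratic $|w|^2/2$. By (4.6) and (4.7), the horizontal part of $y_k-s_k$ is $e^{i\varphi_k}V_k$, where
$$V_k=\gamma_{k+1}n_1(b_k)-\gamma_ke^{-i\chi(b_{k-1})}n_1(b_{k-1})-\sqrt2\,\gamma_{k+1}b_{k-1}J(b_{k-1},b_k).$$
Thus $V_k=\gamma_k\Xi(b_{k-1},\Delta b_{k-1},\lambda_k)$ for a function $\Xi$ analytic near the origin. Since $n_1(b)(1-e^{-i\chi(b)})=\sqrt2\,b+O(b^2)$, we have $\Xi(b,0,0)=O(b^2)$. By (5.1),
$$V_k\in S(k^{-1}),\qquad\Delta V_k=O(k^{-2}).$$
Now write
$$e^{i\varphi_k}V_k=(\Delta e^{i\varphi_k})\,\frac{V_k}{e^{i\chi(b_k)}-1}.$$
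The quotient is $O(k^{-1/2})$, and its first difference is $O(k^{-3/2})$. Summation by parts shows that $\sum e^{i\varphi_k}V_k$ converges, with tails $O(k^{-1/2})$.

We can therefore choose $w_0$ so that the horizontal part of $\tilde g_k=g_k-(w_k,0)$ is $O(k^{-1/2})$. Its first difference is $e^{i\varphi_k}V_k\in S(k^{-1})$. The third component of $\tilde g_k$ belongs to $S(k^{-1/2})$, because $n_2(0)=0$. Hence $\tilde g_k\in S(k^{-1/2})$. Since $M_k\asymp\gamma_k^5$, the vectors $\tilde g_k$ satisfy (4.1).

Subtracting a quadratic changes neither $\theta_k$ nor $A_k$, and $w_k\to0$. Lemma 4.1 thus applies to the data $(x_k,\,f_k-|w_k|^2/2,\,\tilde g_k)$ and gives a bounded function $\tilde f$. The function $f=\tilde f+|w|^2/2$ satisfies Assumption 2.1 and interpolates the original data. Lemma 4.2 finishes the proof. □

The exponent $1/a$ can be arbitrarily close to the exponent 2 of Theorem 3.2. The case $t=0$ covers the DY and FR methods. On the same function and from the same point, every choice with $t_k\ge1$ needs only $O(\varepsilon^{-22})$ iterations.

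We finally show that the exponent in Theorem 3.3 is exact. The example has $\theta_k=0$, so the parameter has no effect on it. The quantity $c_k$ grows only during occasional periods in which the gradient is large. The steps are then long enough for the Hölder remainder in (2.8) to hide this growth from $\theta_k$.

**Theorem 5.2** *Let $0<\nu\le1$ and $a>\nu/(16+6\nu)$. There are a function $f\in C^\infty(\mathbf R^3)$ satisfying Assumption 2.1 and a point $x_0$ such that Algorithm 2.1, with exact line searches and any choice of $t_k\ge0$, generates*
$$\|g_k\|\ge k^{-a}\qquad(k\ge1).$$
*In particular, $N(\varepsilon)\ge\varepsilon^{-1/a}$ for small $\varepsilon$, where $1/a$ can be arbitrarily close to $6+16/\nu$.*

**Proof.** We may assume that $a<1/20$. Choose $\lambda$ such that
$$1-2a<\lambda\le1-a,\qquad\lambda+1-2a\ge(4+\nu)\left(\lambda-a-\tfrac12\right). \tag{5.2}$$
This is possible because the hypothesis on $a$ says exactly that the second inequality is strict at $\lambda=1-2a$.

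Take smooth functions $\psi_1,\psi_2:\mathbf R\to[0,1]$ as follows. The function $\psi_1$ is supported in $[0,5]$ and equals 1 on $[1,4]$. The function $\psi_2$ equals 0 on $(-\infty,2]$ and 1 on $[3,\infty)$. For every sufficiently large power of two $m$ and for $m\le k<2m$, put
$$\tau_k=\frac{k-m}{m^{1-2a}},\qquad\gamma_k=k^{-a(1-\psi_1(\tau_k))},\qquad c_k=m^\lambda\,2^{\lambda\psi_2(\tau_k)}.$$
For the remaining $k$, put $\gamma_k=1$. Set $\vartheta_k=0$, so that $\omega_k=1$ for every choice of $t_k$.

The formulas join smoothly at the ends of the blocks. For $j\ge1$, the $j$th differences of $\log\gamma_k$ and $\log c_k$ are $O(k^{-j(1-2a)}\log k)$. In each block, $\gamma_k=k^{-a}$ except at $O(m^{1-2a})$ indices. Hence
$$q_k^2=\sum_{i\le k}\gamma_i^{-2}\asymp k^{1+2a}.$$
Since $\Delta(q_k^2)=\gamma_{k+1}^{-2}\in S(k^{2a})$, we also have $q_k^2/k^{1+2a}\in S(1)$. The rules for $S$ now give (4.8), and
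$$h_k\asymp\gamma_k^2k^{-\lambda},\qquad\ell_k\asymp\gamma_k^2k^{1/2+a-\lambda}.$$

The sum of $h_k$ over a block is $O(m^{1-2a-\lambda})$, so $f_k$ is bounded. From $k^{-a}\le\gamma_k\le1$ and (5.2), we obtain
$$\ell_k\ge ck^{-1/2},\qquad\ell_k\to0,\qquad\ell_k^3/h_k=O(k^{7a-1/2})\to0,$$
where $c>0$. In particular, $\sum\ell_k=\infty$, $M_k\asymp1$, and (4.1) holds.

It remains to check (4.2). By (2.7),
$$A_k=h_{k+1}u_k(c_{k+1}/c_k-1),\qquad u_k\to1.$$
For large $k$, both $A_{k-1}$ and $A_k$ vanish unless $1\le\tau_k\le4$. In that range $\gamma_k=1$, and (5.2) gives
$$|A_{k-1}|+|A_k|=O(k^{-\lambda-(1-2a)})=O(\ell_k^{4+\nu}).$$
Since $\theta_k=0$, condition (4.2) holds. Lemmas 4.1 and 4.2 give the required function. □

Letting $\nu$ tend to 0, we see that the Hölder condition cannot be dropped. If the derivatives of orders two to four are merely bounded, no rule for $t_k$ admits a polynomial bound.

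## 6. Conclusion

We have determined the worst-case complexity of the Yabe-Sakaiwa method for the functions of Assumption 2.1 and the line search of Algorithm 2.1. For a constant parameter $t$, the complexity is $\exp(\varepsilon^{-2+o(1)})$ if $t<1$, and it is polynomial with exact exponent $6+16/\nu$ if $t\ge1$. This confirms the expectation of [13] in the worst-case sense. It also answers the question about the parameter in this setting: every choice with $t_k\ge1$ attains the best possible exponent.

That exponent is much larger than the exponent 2 of steepest descent. The modified secant term therefore removes exponential jamming, but it does not give the protection of an explicit test on the search direction.

Our polynomial bound does not cover arbitrary Wolfe steps, and our lower bounds use unbounded level sets. The exact exponents for bounded level sets and for functions with more bounded derivatives remain open.

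## References

[1] C. Cartis, N.I.M. Gould and Ph.L. Toint: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, **20** (2010), 2833-2852.

[2] R. Chan-Renous-Legoubin and C.W. Royer: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO Journal on Computational Optimization*, **10** (2022), 100044.

[3] H.B. Curry: The method of steepest descent for non-linear minimization problems. *Quarterly of Applied Mathematics*, **2** (1944), 258-261.

[4] Y.H. Dai and Y. Yuan: A nonlinear conjugate gradient method with a strong global convergence property. *SIAM Journal on Optimization*, **10** (1999), 177-182.

[5] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023).

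[6] R. Fletcher and C.M. Reeves: Function minimization by conjugate gradients. *The Computer Journal*, **7** (1964), 149-154.

[7] J.C. Gilbert and J. Nocedal: Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization*, **2** (1992), 21-42.

[8] S. Karimi and S. Vavasis: Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613 (2021).

[9] N. Marumo and A. Takeda: Parameter-free accelerated gradient descent for nonconvex minimization. *SIAM Journal on Optimization*, **34** (2024), 2093-2120.

[10] M.J.D. Powell: Some convergence properties of the conjugate gradient method. *Mathematical Programming*, **11** (1976), 42-49.

[11] M.J.D. Powell: Restart procedures for the conjugate gradient method. *Mathematical Programming*, **12** (1977), 241-254.

[12] M.J.D. Powell: Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Mathematics*, **1066** (Springer, Berlin, 1984), 122-141.

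[13] H. Yabe and N. Sakaiwa: A new nonlinear conjugate gradient method for unconstrained optimization. *Journal of the Operations Research Society of Japan*, **48** (2005), 284-296.

[14] H. Yabe and M. Takano: Global convergence properties of nonlinear conjugate gradient methods with modified secant condition. *Computational Optimization and Applications*, **28** (2004), 203-225.

[15] J.Z. Zhang, N.Y. Deng and L.H. Chen: New quasi-Newton equation and related methods for unconstrained optimization. *Journal of Optimization Theory and Applications*, **102** (1999), 147-167.

[16] J. Zhang and C. Xu: Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations. *Journal of Computational and Applied Mathematics*, **137** (2001), 269-278.
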